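\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Equilibrium HJB Equations for Time-Inconsistent Deterministic Linear Quadratic Control:\\ A Smooth Counterexample and Uniqueness in the Gevrey Class of Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng and Wei state that the equilibrium HJB equation of a time-inconsistent deterministic linear-quadratic problem has at most one solution that is twice continuously differentiable in the state. We show that this statement is false. There is a scalar problem with smooth coefficients, satisfying all of their assumptions, for which both zero and a non-zero smooth periodic function are solutions. Its time-inconsistency comes from the linear control cost alone. We then give a short proof, without Riccati equations, of a corrected statement: under the same assumptions on the coefficients, there is at most one solution of Gevrey order two in the state, locally uniformly in time and state, and such a solution is quadratic. Under those assumptions, no larger Gevrey order gives uniqueness.
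\end{abstract}

\section{Introduction}

A control problem is time-inconsistent when the ranking of future plans depends on the date at which they are ranked. The usual response is to treat the decision makers at different dates as players in a game and to look for a feedback equilibrium.\footnote{The idea goes back to \cite{strotz}. For continuous time, see \cite{EL} and \cite{BM}.} The value function of such an equilibrium is described by an HJB equation with a non-local term, and it is natural to ask whether that equation determines it.

For deterministic linear-quadratic (LQ) problems, the main theorem of \citet[Theorem 4]{PW} asserts that it does, among solutions that are $C^2$ in the state. Our aim was to simplify the proof of that theorem. This cannot be done at full strength, because \emph{the theorem is false as stated}. We prove the following two results instead.

First, consider the scalar problem
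\begin{equation}\label{model}
\dot y(s)=u(s),\qquad J(t,x;u)=\int_t^T\big[u(s)^2+2\rho(t,s)u(s)\big]ds,\qquad \rho(t,t)=0.
\end{equation}
Its equilibrium HJB equation always has the solution $V=0$. Theorem \ref{thm:non} gives $\rho\in C^\infty([0,T]^2)$ for which there is a second solution, of class $C^\infty$, periodic in $x$ and not quadratic. Remark \ref{rem:gap} locates the gap in the earlier proof.

Second, Theorem \ref{thm:uni} proves uniqueness for all coefficients allowed by \cite{PW}, provided that the solutions are of Gevrey order two in $x$ (Definition \ref{def:gevrey}). No growth condition is needed. This class contains every quadratic solution, and Theorem \ref{thm:non} also gives a counterexample in each Gevrey class of larger order.

For the counterexample we prescribe the closed-loop flow and then compute a cost that supports it. The flow is a sequence of small trigonometric pulses accumulating at $T$. Each pulse is induced by at most five later ones, and a quadratic interaction allows higher frequencies to induce a lower one. Fitting a coefficient to a solution on accumulating intervals is a classical device for Cauchy problems; see \cite{plis}. Non-uniqueness through a cascade from high to low frequencies appears in \cite{christ} and, for the Navier--Stokes equations, in \cite{CP} and \cite{CDP}. For uniqueness, we show that the difference of two solutions is bounded by two time integrals of its gradient. We iterate this bound on shrinking domains, as in the abstract Cauchy--Kowalevski theorem \citep{nirenberg,nishida}. The order two is the one familiar from the sideways heat equation \citep{gevrey}.

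The closest earlier positive result is that of \cite{cai}, who prove uniqueness among \emph{linear} equilibria of the homogeneous problem through a Riccati equation. Our example does not conflict with it. \cite{EL} report a local existence theorem of Ekeland and Nirenberg for deterministic problems with analytic data. In stochastic models, \cite{EP} find multiple equilibria in a portfolio problem, and \cite{LMWa} prove well-posedness under uniform ellipticity and regularity assumptions. When the diffusion may degenerate, \cite{LMWb} give smooth one-dimensional models with two classical solutions. Their framework has a compact control set and bounded data, so it does not cover the LQ problem.

Section \ref{sec:setting} fixes the setting and states the claim under examination. Section \ref{sec:non} constructs the counterexample. Section \ref{sec:uni}, which can be read independently of Section \ref{sec:non}, proves the corrected theorem. Section \ref{sec:end} discusses the scope of the results.

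\section{Problem setting}\label{sec:setting}

Fix $T>0$. For an initial pair $(t,x)\in[0,T]\times\R^n$ and a control $u\in L^2((t,T);\R^m)$, the state and the cost are given by
\begin{gather*}
\dot y(s)=A(s)y(s)+B(s)u(s)+b(s),\qquad y(t)=x,\\
J(t,x;u)=\Phi(t,y(T))+\int_t^TL(t,s,y(s),u(s))\,ds,
\end{gather*}
where $\Phi(t,y)=\langle G(t)y+2g(t),y\rangle$ and
\[
L(t,s,y,u)=\langle Q(t,s)y+2q(t,s),y\rangle+\langle M(t,s)u+2S(t,s)y+2\rho(t,s),u\rangle .
\]
We keep the assumptions of \cite{PW}, with their labels.
\begin{itemize}
\item[(H0)] $A,b\in L^1(0,T)$ and $B\in L^2(0,T)$.
\item[(H1)] $M$ is continuous on $[0,T]^2$, symmetric and positive definite.
\item[(H2)] $Q\in C([0,T]^2)$ and $G\in C^1([0,T])$ are symmetric and positive semi-definite.
\item[(H3)] $S\in C([0,T]^2)$.
\item[(H4)] $q,\rho\in C([0,T]^2)$ and $g\in C^1([0,T])$.
\item[(H5)] $Q,S,M,q,\rho$ have continuous derivatives in their first variable.
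\end{itemize}
We write $L_t$ and $\Phi_t$ for derivatives in the first variable. Given a function $V$, the minimizer of $v\mapsto\langle\nabla_xV(s,y),B(s)v\rangle+L(s,s,y,v)$ is
\[
u_V(s,y)=-M(s,s)^{-1}\Big(\tfrac12B(s)^\top\nabla_xV(s,y)+S(s,s)y+\rho(s,s)\Big).
\]
The closed-loop vector field is $f_V(s,y)=A(s)y+B(s)u_V(s,y)+b(s)$.

\begin{definition}\label{def:sol}
Let $V\in C([0,T]\times\R^n)$ be $C^1$ in $x$ for $0<t<T$. It is a solution to the equilibrium HJB equation if, for every $(t,x)$, the problem $\dot Y=f_V(s,Y)$, $Y(t)=x$, has a solution on $[t,T]$ such that
\begin{equation}\label{hjb}
V(t,x)=\Phi(t,Y(T))+\int_t^TL\big(t,s,Y(s),u_V(s,Y(s))\big)ds.
\end{equation}
\end{definition}

These are the integral equations of \citet[Definition 3]{PW}. Indeed, at $p=\nabla_xV(s,y)$ their functions are $\tilde H(s,y,p)=L(s,s,y,u_V)$ and $F(\nu,s,y,p)=L_t(\nu,s,y,u_V)$, and Fubini's theorem gives, along $Y$,
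\begin{equation}\label{fubini}
\int_t^T\Big[L(\nu,\nu,\cdot)-\int_\nu^TL_t(\nu,s,\cdot)\,ds\Big]d\nu=\int_t^TL(t,s,\cdot)\,ds.
\end{equation}
Their main theorem is the following claim.
\begin{itemize}
\item[(U)] \emph{Under (H0)--(H5), any two solutions that are weakly differentiable in $t$ and twice continuously differentiable in $x$ coincide, and so do their trajectories $Y$.}
\end{itemize}
The corrected statement uses the following classes.

\begin{definition}\label{def:gevrey}
For $\sigma\ge1$, let $\mathcal G^\sigma$ consist of the functions $V\in C([0,T]\times\R^n)$ that are smooth in $x$ and have the following property. For each ball $\mathcal K\subset\R^n$ there is a constant $C$ such that
\[
|\partial_x^\alpha V(t,x)|\le C^{|\alpha|+1}(|\alpha|!)^\sigma\quad\text{on }[0,T]\times\mathcal K,\text{ for every multi-index }\alpha.
\]
\end{definition}

\section{Non-uniqueness of smooth solutions}\label{sec:non}

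In this section $n=m=1$, $B=M=1$, and all other coefficients except $\rho$ vanish. We require that $\rho$ and $\rho_t$ be continuous and that $\rho(t,t)=0$. This is problem (\ref{model}), and (H0)--(H5) hold. Here $u_V=-\frac12V_x$, so $V=0$ is a solution.

\subsection{An equation for the flow}

\begin{lemma}\label{lem:flow}
Let $Z\in C^\infty([0,T]\times\R)$ be $2\pi$-periodic in its second variable $a$, with $|Z_a|\le\frac12$ and $Z_t(T,\cdot)=0$. Suppose that
\begin{equation}\label{flow}
Z_{tt}(t,a)\big(1+Z_a(t,a)\big)+\int_t^T\rho_t(t,s)Z_{sa}(s,a)\,ds=0
\end{equation}
for all $(t,a)$. Put $X(t,a)=a+Z(t,a)$ and define $V$ by
\[
V(t,X(t,a))=W(t,a):=\int_t^T\big[Z_s(s,a)^2+2\rho(t,s)Z_s(s,a)\big]ds.
\]
Then $V$ is a solution, and
\begin{equation}\label{gradient}
V_x(t,X(t,a))=-2Z_t(t,a).
\end{equation}
Moreover, $V$ is $C^1$ in $(t,x)$, and smooth and $2\pi$-periodic in $x$. It is $C^\infty$ if $\rho$ is.
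\end{lemma}

\begin{proof}
The map $(t,a)\mapsto(t,X(t,a))$ is a smooth diffeomorphism of $[0,T]\times\R$ that commutes with translation by $2\pi$. Hence $V$ is well defined and has the stated regularity. Since $\rho(t,t)=0$, equation (\ref{flow}) gives
\[
\partial_t\big(W_a+2Z_tX_a\big)=-2Z_tZ_{ta}+2\int_t^T\rho_t(t,s)Z_{sa}\,ds+2Z_{tt}X_a+2Z_tZ_{ta}=0.
\]
The function $W_a+2Z_tX_a$ vanishes at $T$, so it vanishes everywhere. As $W_a=V_xX_a$, we obtain (\ref{gradient}). Thus each curve $Y=X(\cdot,a)$ solves $\dot Y=u_V(s,Y)$. One such curve passes through every $(t,x)$, and the definition of $V$ is then exactly (\ref{hjb}).
\end{proof}

\subsection{Two auxiliary pulses}

We shall solve (\ref{flow}) with pulses that are disjoint in time. In each line of the next lemma, the first identity describes what a pulse can contribute to the integral in (\ref{flow}) at earlier times. The second describes what it requires from later pulses. The pulse of type II contributes frequency $1$ but requires only the frequencies $2,\dots,6$.

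\begin{lemma}\label{lem:pulse}
For $0<\varepsilon\le1$ there are two pairs of functions $z(\tau,\xi)=\varepsilon\sum_{k=1}^3\zeta_k(\tau)\sin k\xi$ and $\psi(\tau)$ which satisfy, respectively,
\begin{align*}
\text{\rm(I)}\quad&\int_0^1\psi z_\tau\,d\tau=\varepsilon\sin\xi,
&z_{\tau\tau}(1+z_\xi)&=\varepsilon c_1(\tau)\sin\xi+\varepsilon^2c_2(\tau)\sin2\xi,\\
\text{\rm(II)}\quad&\int_0^1\psi z_\tau\,d\tau=\varepsilon^2\sin\xi,
&z_{\tau\tau}(1+z_\xi)&=\varepsilon\sum_{k=2}^6c_k(\tau)\sin k\xi.
\end{align*}
In both cases $\zeta_k,c_k,\psi\in C_c^\infty(0,1)$, and each of their $C^p$ norms is bounded independently of $\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\chi,\phi_1,\phi_2\in C_c^\infty(0,1)$ such that $\chi=1$ near the support of $\phi_1$, $\chi=0$ near the support of $\phi_2$, and $\int(\phi_1')^2=\int(\phi_2')^2=1$.

For (I), take $z=\varepsilon\phi_1\sin\xi$ and $\psi=\phi_1'$. Then $c_1=\phi_1''$ and $c_2=\frac12\phi_1\phi_1''$.

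For (II), put $h(\xi)=(1-\varepsilon)\sin3\xi-\varepsilon\sin\xi$ and take
\[
z=\varepsilon\big[\chi\sin2\xi+\phi_1h+\phi_2\sin3\xi\big],\qquad\psi=(1-\varepsilon)\phi_2'-\phi_1'.
\]
The functions $\chi',\phi_1',\phi_2'$ have disjoint supports, so
\[
\int_0^1\psi z_\tau\,d\tau=\varepsilon\big[(1-\varepsilon)\sin3\xi-h\big]=\varepsilon^2\sin\xi.
\]
The support conditions also give
\begin{align*}
\varepsilon^{-1}z_{\tau\tau}(1+z_\xi)={}&\chi''\sin2\xi\,(1+2\varepsilon\chi\cos2\xi)+\phi_2''\sin3\xi\,(1+3\varepsilon\phi_2\cos3\xi)\\
&+\varepsilon\phi_1\phi_1''\,hh'+\phi_1''\,h\,(1+2\varepsilon\cos2\xi).
\end{align*}
The first three terms are sine polynomials with frequencies in $\{2,4\}$, $\{3,6\}$ and $\{2,4,6\}$. In the last term, the coefficient of $\sin\xi$ is $-\varepsilon+\varepsilon(1-\varepsilon)+\varepsilon^2=0$, and
\[
h\,(1+2\varepsilon\cos2\xi)=(1-\varepsilon-\varepsilon^2)\sin3\xi+\varepsilon(1-\varepsilon)\sin5\xi.
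\]
All the coefficients are polynomials in $\varepsilon$, which gives the uniform bounds.
\end{proof}

\subsection{A second solution}

\begin{theorem}\label{thm:non}
Let $T>0$ and consider problem (\ref{model}).
\begin{itemize}
\item[(a)] There is $\rho\in C^\infty([0,T]^2)$, with $\rho(t,t)=0$, for which the equilibrium HJB equation has, besides zero, a solution $V\in C^\infty([0,T]\times\R)$ that is $2\pi$-periodic in $x$ and satisfies $V_x\not\equiv0$. In particular, (U) is false.
\item[(b)] For every $\sigma>2$ there is $\rho$, with $\rho,\rho_t$ continuous and $\rho(t,t)=0$, for which the equation has, besides zero, a non-zero solution in $\mathcal G^\sigma\cap C^1([0,T]\times\R)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the time intervals.} For $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant, put
\[
N(\lambda)=\begin{cases}\lceil(\log\lambda)^2\rceil&\text{in case (a)},\\ \lceil\lambda^{1/\sigma}\rceil&\text{in case (b)},\end{cases}
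\qquad\quad \ell(\lambda)=\frac1{N(\lambda)(\log\lambda)^4}.
\]
In both cases $N$ is non-decreasing and $N(2\lambda)\le2N(\lambda)$. As $\lambda\to\infty$,
\begin{equation}\label{limits}
\lambda\,\ell(\lambda)^2\to\infty,\qquad\lambda^pe^{-N(\lambda)}\to0\quad\text{for every }p.
\end{equation}
The first limit is where $\sigma>2$ is used.

Let $\Lambda$ be the set of integers $\lambda\ge\lambda_0$ with no prime factor other than $2,3,5$. It is closed under multiplication by $2,\dots,6$. Consider the indices
\[
i=(\lambda,j,\theta),\qquad\lambda\in\Lambda,\quad j\in\mathbb Z,\quad N(\lambda)\le j\le2N(6\lambda),\quad\theta\in\{0,\pi/2\}.
\]
In lexicographic order they form a sequence. Assign to $i$ the length $\ell(\lambda)$. Since $N(6\lambda)\le8N(\lambda)$, the total length is at most $C\sum_{\lambda\in\Lambda}(\log\lambda)^{-4}$. This series converges, because $O(k^2)$ elements of $\Lambda$ have exactly $k$ prime factors, counted with multiplicity, and each of them is at least $2^k$. For large $\lambda_0$ the total length is less than $T$. We can therefore place intervals $I_i=[t_i,t_i+\ell(\lambda)]$ consecutively in $[0,T)$, in the order of their indices, so that they accumulate at $T$. Write $\tau_i(t)=(t-t_i)/\ell(\lambda)$.

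\emph{Step 2: the flow.} If $j<2N(6\lambda)$, let $(z_i,\psi_i)$ be the pair of type I with $\varepsilon=e^{-j}$. If $j=2N(6\lambda)$, let it be the pair of type II with $\varepsilon=e^{-N(6\lambda)}$. Define
\[
Z(t,a)=\lambda^{-1}z_i\big(\tau_i(t),\lambda a+\theta\big)\quad\text{for }t\in I_i,
\]
and $Z=0$ at all other times. We always have $\varepsilon\le e^{-N(\lambda)}$. By (\ref{limits}), every $C^p$ norm of the $i$th pulse tends to zero along the sequence. The pulses have disjoint supports, so $Z\in C^\infty([0,T]\times\R)$ and all its derivatives vanish at $t=T$. Also $Z$ is $2\pi$-periodic in $a$, $Z_t\not\equiv0$, and $|Z_a|\le\frac12$ for large $\lambda_0$. For both types, Lemma \ref{lem:pulse} gives
\begin{equation}\label{supply}
\int_{I_i}\psi_i(\tau_i(s))\,Z_{sa}(s,a)\,ds=e^{-j}\cos(\lambda a+\theta)=:H_i(a).
\end{equation}

\emph{Step 3: the cost.} Fix $i$, and write $\xi=\lambda a+\theta$ and $\ell=\ell(\lambda)$. On $I_i$ we have
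\[
Z_{tt}(1+Z_a)=\frac1{\lambda\ell^2}\,(z_i)_{\tau\tau}\big(1+(z_i)_\xi\big).
\]
Each $\sin k\xi$ equals $\pm\cos(k\lambda a+\theta')$ for some $\theta'\in\{0,\pi/2\}$. Every term given by Lemma \ref{lem:pulse} is therefore a multiple of some $H_{i'}$, as follows.
\[
\begin{array}{c|c|c|c}
\text{type}&\text{term}&i'&\text{term}/H_{i'}\\ \hline
\text{I}&e^{-j}\sin\xi&(\lambda,\,j+1,\,\theta')&\pm e\\
\text{I}&e^{-2j}\sin2\xi&(2\lambda,\,N(2\lambda),\,\theta')&\pm e^{N(2\lambda)-2j}\\
\text{II}&e^{-N(6\lambda)}\sin k\xi,\ \ 2\le k\le6&(k\lambda,\,N(k\lambda),\,\theta')&\pm e^{N(k\lambda)-N(6\lambda)}
\end{array}
\]
In each row $i'$ is an index that comes strictly after $i$. The ratios have modulus at most $e$, since $N(2\lambda)\le2N(\lambda)\le2j$ and $N(k\lambda)\le N(6\lambda)$. Consequently
\begin{equation}\label{demand}
Z_{tt}(1+Z_a)=\frac1{\lambda\ell^2}\sum_{i'}c_{ii'}(\tau_i(t))\,H_{i'}(a)\quad\text{for }t\in I_i.
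\end{equation}
The sum runs over at most five indices $i'>i$, with frequencies between $\lambda$ and $6\lambda$. The functions $c_{ii'}\in C_c^\infty(0,1)$ have $C^p$ norms bounded independently of $i$. Extend $c_{ii'}$ and $\psi_{i'}$ by zero, and set
\[
\Gamma_i(t,s)=\frac1{\lambda\ell^2}\sum_{i'}c_{ii'}(\tau_i(t))\,\psi_{i'}(\tau_{i'}(s)),\qquad
\Gamma=\sum_i\Gamma_i,\qquad\rho(t,s)=\int_t^T\Gamma(\nu,s)\,d\nu.
\]
The $\Gamma_i$ are smooth and have disjoint supports. The lengths of $I_i$ and $I_{i'}$ are uniformly comparable, so
\[
\|\Gamma_i\|_{C^p}\le\frac{C_p}{\lambda\,\ell(\lambda)^{p+2}}.
\]
For $p=0$ this tends to zero by (\ref{limits}). Hence $\rho$ and $\rho_t=-\Gamma$ are continuous on $[0,T]^2$. In case (a) it tends to zero for every $p$, so $\rho\in C^\infty([0,T]^2)$. Since $i'>i$, we have $\Gamma(\nu,s)=0$ for $\nu\ge s$, and thus $\rho(t,t)=0$.

For $t\in I_i$, equations (\ref{supply}) and (\ref{demand}) give
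\[
\int_t^T\Gamma(t,s)Z_{sa}(s,a)\,ds=Z_{tt}(t,a)\big(1+Z_a(t,a)\big).
\]
At all other times both sides vanish. So (\ref{flow}) holds, and Lemma \ref{lem:flow} yields a solution $V$ with $V_x\not\equiv0$. This proves (a).

\emph{Step 4: the Gevrey bound in case (b).} The function $V$ is bounded, and $V_x=0$ outside the intervals $I_i$. Let $t\in I_i$, $N=N(\lambda)$ and $d=N/(12\lambda)$. On the strip $|\operatorname{Im}a|\le2d$ we have $|\sin k\xi|,|\cos k\xi|\le e^{N/2}$ for $k\le3$. For large $\lambda_0$ it follows that, on this strip,
\[
|Z|\le d,\qquad|Z_a|\le\tfrac12,\qquad|Z_t|\le e^{-N/2}.
\]
If $|\operatorname{Im}x|<d$, then $a\mapsto x-Z(t,a)$ is a contraction of the strip, and its fixed point is holomorphic in $x$. By (\ref{gradient}), $V_x(t,\cdot)$ extends holomorphically to $|\operatorname{Im}x|<d$, with modulus at most $2e^{-N/2}$. Cauchy's estimate and $\lambda\le N^\sigma$ give, for real $x$,
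\[
|\partial_x^{k+1}V(t,x)|\le2\,k!\,12^kN^{(\sigma-1)k}e^{-N/2}\le C^{k+1}(k!)^\sigma.
\]
The last step uses $N^ke^{-cN}\le c^{-k}k!$ with $c=1/(2\sigma-2)$. The constant does not depend on $i$, so $V\in\mathcal G^\sigma$.
\end{proof}

\begin{remark}
The solution in (a) has bounded derivatives of every order. It also solves the HJB equation in the classical sense, since differentiating $V(t,X)=W$ in $t$ gives
\[
V_t+\inf_{v\in\R}\{vV_x+v^2\}=R,\qquad R(t,X(t,a))=2\int_t^T\rho_t(t,s)Z_s(s,a)\,ds.
\]
The example extends to all $n,m\ge1$: take $Bu=u_1e_1$, $M=I$, the linear cost $2\rho(t,s)u_1$, and the solution $V(t,x_1)$.
\end{remark}

\begin{remark}\label{rem:gap}
The gap in \cite{PW} is in the proof of their Proposition 3. There the non-local term is written as $R(t,x)=\langle\tilde{\mathbb Q}(t)x,x\rangle+2\langle\tilde{\mathbb S}(t),x\rangle+\tilde\omega(t)$. These coefficients are built from $D_x^2V$ and the trajectory starting at $(t,x)$, so they depend on $x$. The formula is then used at other states, and differentiated in the state, with the coefficients held fixed. This presupposes that $R$ is quadratic. In our example $R$ is periodic in $x$, and (\ref{flow}) gives $R_x(t,X)=-2Z_{tt}\not\equiv0$.
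\end{remark}

\section{Uniqueness of solutions of Gevrey order two}\label{sec:uni}

We return to general coefficients satisfying (H0)--(H5), and put
\[
\beta=1+|A|+|b|+|B|^2\in L^1(0,T).
\]

\subsection{The Bellman inequality}

Let $V\in\mathcal G^2$ be a solution. Since $V$ is continuous and $D_x^2V$ is locally bounded, $\nabla_xV$ is continuous in $(t,x)$. On each ball, the size and the Lipschitz constant of $u_V(s,\cdot)$ are at most $C(1+|B(s)|)$, and those of $f_V(s,\cdot)$ are at most $C\beta(s)$. The closed-loop trajectory $Y$ from $(t,x)$ is therefore unique and depends continuously on $(t,x)$. It follows that
\[
R(t,x)=\Phi_t(t,Y(T))+\int_t^TL_t\big(t,s,Y(s),u_V(s,Y(s))\big)ds
\]
is continuous. The next lemma is a form of the Bellman principle of \citet[Theorem 1]{PW}. We prove it directly from Definition \ref{def:sol}.

\begin{lemma}\label{lem:bellman}
Suppose that (H0)--(H5) hold and $V\in\mathcal G^2$ is a solution. If $y$ is the state from $(t,x)$ under a control $v\in L^2$, then
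\[
V(t,x)\le\Phi(T,y(T))+\int_t^T\big[L(s,s,y(s),v(s))-R(s,y(s))\big]ds.
\]
Equality holds for the closed-loop control.
\end{lemma}

\begin{proof}
The equality follows from (\ref{hjb}) and (\ref{fubini}), because the trajectory from $(\nu,Y(\nu))$ is the restriction of $Y$.

For the inequality, let $t\le s<s'\le T$, and let $Y$ be the closed-loop trajectory from $(s,y(s))$. The equality at $(s,y(s))$ and at $(s',Y(s'))$ gives
\begin{align*}
V(s',y(s'))-V(s,y(s))={}&V(s',y(s'))-V(s',Y(s'))\\
&-\int_s^{s'}\big[L(\nu,\nu,Y,u_V(\nu,Y))-R(\nu,Y)\big]d\nu.
\end{align*}
The right side is bounded in modulus by $C\int_s^{s'}(\beta+|v|^2)$, so $V(\cdot,y(\cdot))$ is absolutely continuous. Let $s$ be a Lebesgue point of $A$, $b$, $B$, $Bv$ and all products of two entries of $B$. Dividing by $s'-s$ and letting $s'\downarrow s$, we obtain, for almost every $s$,
\[
\frac d{ds}V(s,y)=\langle\nabla_xV,B(v-u_V)\rangle-L(s,s,y,u_V)+R(s,y)\ge-L(s,s,y,v)+R(s,y).
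\]
The inequality is the minimizing property of $u_V$. Integrate it and use $V(T,\cdot)=\Phi(T,\cdot)$.
\end{proof}

\begin{proposition}\label{prop:diff}
Suppose that (H0)--(H5) hold, let $V_1,V_2\in\mathcal G^2$ be solutions, and put $w=V_1-V_2$. Let $D(s)$, $t_*\le s\le T$, be continuously varying closed balls inside a fixed ball $\mathcal K$. Suppose that this family is forward invariant under both closed-loop flows. Then
\[
\max_{D(t)}|w(t,\cdot)|\le C_1\int_t^T(s-t)\,\beta(s)\max_{D(s)}|\nabla_xw(s,\cdot)|\,ds,\qquad t_*\le t\le T,
\]
where $C_1>0$ depends only on $\mathcal K$, $V_1$, $V_2$ and the coefficients.
\end{proposition}

\begin{proof}
Write $p(s)=\max_{D(s)}|\nabla_xw(s,\cdot)|$. Let $x\in D(t)$, and let $u_k,f_k,R_k$ and the trajectory $Y_k$ from $(t,x)$ correspond to $V_k$. Then
\[
|u_1(s,Y_1)-u_2(s,Y_2)|\le C(1+|B(s)|)\big(|Y_1-Y_2|+p(s)\big).
\]
Gronwall's inequality gives $\max|Y_1-Y_2|\le C\int_t^T\beta p$. Since $L_t$ and $\Phi_t$ are quadratic polynomials with bounded coefficients, we get
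\begin{equation}\label{Rdiff}
|R_1(t,x)-R_2(t,x)|\le C\int_t^T\beta(s)p(s)\,ds,\qquad x\in D(t).
\end{equation}
Along $Y_1$, Lemma \ref{lem:bellman} is an equality for $V_1$ and an inequality for $V_2$. Hence
\[
V_2(t,x)-V_1(t,x)\le\int_t^T(R_1-R_2)(s,Y_1(s))\,ds.
\]
The same holds with the indices exchanged. Insert (\ref{Rdiff}) and change the order of integration.
\end{proof}

\subsection{Uniqueness}

We use Bernstein's inequality \citep[Chapter 5]{BE}: a polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le(N/h)\max_{[-h,h]}|P|$ for every $h>0$.

\begin{theorem}\label{thm:uni}
Suppose that (H0)--(H5) hold. If $V_1,V_2\in\mathcal G^2$ are solutions to the equilibrium HJB equation, then $V_1=V_2$, and their closed-loop trajectories coincide.
\end{theorem}

\begin{proof}
Put $w=V_1-V_2$, so that $w(T,\cdot)=0$. Fix $(t_0,x_0)$ with $t_0<T$. We show that $w(t_0,x_0)=0$. Let $\gamma$ be the trajectory of $f_1$ from $(t_0,x_0)$, and let $\mathcal K$ be a ball containing all points within distance $2$ of its range.

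\emph{Step 1: invariant balls.} For $y\in\mathcal K$ and $k=1,2$,
\[
|f_k(s,y)-\dot\gamma(s)|\le C_0\beta(s)\big(|y-\gamma(s)|+|\nabla_xw(s,\gamma(s))|\big).
\]
Put $E(s)=\exp(2C_0\int_0^s\beta)$ and $r_0=1/(2E(T))$. Let $t_*\in[t_0,T)$ be the smallest time such that $|\nabla_xw(s,\gamma(s))|\le r_0$ on $[t_*,T]$. For $r_0\le r\le2r_0$, let $D(s,r)$ be the closed ball with centre $\gamma(s)$ and radius $rE(s)\le1$. On $[t_*,T]$, a trajectory $Y$ of either flow satisfies
\[
\frac d{ds}\big(|Y-\gamma|-rE\big)\le C_0\beta\,\big(|Y-\gamma|-rE\big)
\]
as long as it stays in $\mathcal K$. So $D(\cdot,r)$ is forward invariant under both flows. Let $\mu(s,r)$ and $p(s,r)$ be the maxima of $|w(s,\cdot)|$ and $|\nabla_xw(s,\cdot)|$ on $D(s,r)$. By Proposition \ref{prop:diff},
\begin{equation}\label{volterra}
\mu(t,r)\le C_1\int_t^T(s-t)\beta(s)p(s,r)\,ds,\qquad t_*\le t\le T.
\end{equation}

\emph{Step 2: interpolation.} On $[0,T]\times\mathcal K$, the $N$th derivative of $w$ in any unit direction of $\R^n$ is bounded by $C_2^{N+1}(N!)^2$. Let $N\ge2$ and $0<\eta\le1/(eC_2)$. On a segment in $\mathcal K$ of half-length $\eta/N$, the Taylor polynomial of degree $N-1$ at the midpoint differs from $w(s,\cdot)$ by at most
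\[
C_2^{N+1}N!\,(\eta/N)^N\le C_2e^{-N}.
\]
Bernstein's inequality for this polynomial gives
\begin{equation}\label{interp}
p(s,r)\le\frac{N^2}\eta\Big[\mu\Big(s,r+\frac\eta N\Big)+C_2e^{-N}\Big],\qquad r_0\le r\le2r_0-\frac\eta N.
\end{equation}

\emph{Step 3: one time step.} Suppose that $\mu(\cdot,r)=0$ on $[t_1,T]$, and let $t_*\le t_1-\delta<t_1$. Put
\[
\kappa=\delta\int_{t_1-\delta}^{t_1}\beta,\qquad\eta=16C_1\kappa,
\]
and assume that $\eta\le1/(eC_2)$ and $r-\eta\ge r_0$. We claim that $\mu(\cdot,r-\eta)=0$ on $[t_1-\delta,T]$.

On $[t_1-\delta,t_1]$ define $K\varphi(t)=\int_t^{t_1}(s-t)\beta(s)\varphi(s)ds$. A product of $k$ consecutive time increments in this interval is at most $(\delta/k)^k\le\delta^k/k!$. Hence $K^k1\le\kappa^k/(k!)^2$. Let $\mu_k=\mu(\cdot,r-\eta+k\eta/N)$. Since $p(\cdot,r)=0$ on $[t_1,T]$, inequalities (\ref{volterra}) and (\ref{interp}) give
\[
\mu_k\le\frac{N^2}{16\kappa}\,K\big[\mu_{k+1}+C_2e^{-N}\big],\qquad0\le k<N.
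\]
Iterating, and using $\mu_N\le C_2$, we find
\[
\mu_0\le C_2\frac{(N/4)^{2N}}{(N!)^2}+C_2e^{-N}\sum_{k=1}^N\frac{(N/4)^{2k}}{(k!)^2}\le C_2\Big(\frac e4\Big)^{2N}+C_2e^{-N/2}.
\]
The function $\mu_0$ does not depend on $N$, so the claim follows as $N\to\infty$.

\emph{Step 4: conclusion.} Divide $[t_*,T]$ into intervals of equal length $\delta$. The corresponding numbers $\eta$ have sum at most $16C_1\delta\|\beta\|_{L^1}$, which is less than $\min\{r_0,1/(eC_2)\}$ for small $\delta$. Start from $\mu(T,2r_0)=0$ and apply Step 3 to these intervals, from right to left. We obtain $\mu(\cdot,r_0)=0$ on $[t_*,T]$. In particular $\nabla_xw(t_*,\gamma(t_*))=0$, so continuity and the minimality of $t_*$ force $t_*=t_0$. Thus $w(t_0,x_0)=0$. Finally, $V_1=V_2$ gives $f_1=f_2$, and the trajectories coincide.
\end{proof}

\subsection{Characterization of the solution}

In $\mathcal G^2$, the quadratic structure asserted in \citet[Theorem 3]{PW} is a consequence of uniqueness.

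\begin{corollary}
Suppose that (H0)--(H5) hold. A solution $V$ belongs to $\mathcal G^2$ if and only if $V(t,\cdot)$ is a polynomial of degree at most two for every $t$.
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the space of such polynomials, normed by the maximum on the unit ball. If $V(t,\cdot)\in\mathcal P$ for all $t$, its coefficients are continuous in $t$, so $V\in\mathcal G^2$.

Conversely, let $V\in\mathcal G^2$. By continuity there is a smallest $t_1\le T$ such that $V(t,\cdot)\in\mathcal P$ on $[t_1,T]$. Suppose that $t_1>0$. For small $\delta>0$, consider the complete metric space of continuous maps $U:[t_1-\delta,T]\to\mathcal P$ such that $U=V$ on $[t_1,T]$ and $\|U(t)-V(t_1,\cdot)\|\le1$ for $t\le t_1$. Let $\mathcal TU$ be the right side of (\ref{hjb}) for the feedback $u_U$. This feedback is affine in the state, so $\mathcal TU$ is again a continuous map into $\mathcal P$. It equals $V$ on $[t_1,T]$. For $t\le t_1$, Gronwall's inequality gives, as in the proof of (\ref{Rdiff}),
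\[
\|\mathcal TU(t)-V(t_1,\cdot)\|\le C\int_{t_1-\delta}^{t_1}\beta,\qquad
\|\mathcal TU(t)-\mathcal T\tilde U(t)\|\le C\max_s\|U(s)-\tilde U(s)\|\int_{t_1-\delta}^{t_1}\beta,
\]
with $C$ independent of $\delta$. For small $\delta$, the map $\mathcal T$ is therefore a contraction of this space. Its fixed point is a quadratic solution on $[t_1-\delta,T]$. It equals $V$ by Theorem \ref{thm:uni}, applied on that interval. This contradicts the choice of $t_1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under (H0)--(H5), smoothness of a solution to the equilibrium HJB equation implies neither uniqueness nor quadratic form. Uniqueness in $\mathcal G^\sigma$ holds for all admissible coefficients exactly when $\sigma\le2$. Our counterexamples use the freedom, granted by (H4) and (H5), to choose $\rho$ as a general function of two times. We do not settle whether $C^2$ solutions are unique in narrower models, such as those in which one discount function multiplies a fixed quadratic cost.

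\end{document}
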